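# The Coherence Threshold for Atomic Decomposition of Translation-Invariant Mixtures Is Inverse Logarithmic

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines, up to absolute constants, how small the correlations between shifted copies of a waveform must be to guarantee that their mixture is recovered by continuous ℓ₁ minimization. Waveforms and coefficients are real, and the waveform has unit energy and finite root-mean-square bandwidth. For finite dictionaries a small constant cumulative coherence is enough. We construct band-limited Schwartz waveforms showing that no constant is enough for continuous shifts: recovery can fail when the coherence is of order 1/log of the product of separation and bandwidth. We also prove that a small multiple of this level guarantees recovery, with no assumption on the shape of the auto-correlation peak. Consequently, when the auto-correlation envelope has finite integral $L$, the worst-case separation needed at a large time-bandwidth product $W$ is of order $L\log W$.**

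## I. Introduction

For a finite dictionary, correlations alone can certify sparse recovery. If the cumulative coherence of $k$ atoms is below $1/2$, then ℓ₁ minimization recovers every $k$-term signal, whatever the size of the dictionary [2]. In radar, ultrasound and microscopy the dictionary consists instead of all shifts of one waveform, and the signal is

$$x(t)=\sum_j c_j\psi(t-\tau_j),\qquad t\in\mathbb R. \tag{1}$$

Nearby atoms are now almost parallel, so only atoms with well-separated shifts can be weakly correlated.

Building on the work of Candès and Fernandez-Granda [3], Tang and Recht [1] proved that (1) is the unique decomposition with least $\sum_j|c_j|$ when the shifts are sufficiently separated. They assume that the auto-correlation and three of its derivatives have integrable envelopes. Their separation also grows with the spectral kurtosis and with the flatness of the auto-correlation peak. Later theorems for general kernels [4], [5], [6] likewise combine decay with quantitative conditions on the peak, and Bernstein et al. [5] ask to what extent their conditions are necessary. The converse results for low-pass kernels [7], [8] do not settle this, since they place the shifts within a constant multiple of the reciprocal bandwidth.

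Two questions decide how far the theorem of [1] can be pushed toward a pure coherence condition:

1) Obstruction: is a sufficiently small constant cumulative coherence enough? We show that it is not. Recovery can fail at a coherence that is inversely proportional to the logarithm of the bandwidth.

2) Guarantee: is any level of coherence enough when nothing is assumed about the shape of the peak? We show that the inverse logarithmic level is enough, so the obstruction is sharp.

Section II fixes the model. Section III states both theorems and proves the guarantee. Section IV constructs the obstruction, and Section V concludes.

## II. Signal Model and Problem Setup

Throughout, $\psi\in H^1(\mathbb R)$ is real and $\|\psi\|_2=1$. The mixture (1) has $k\le\infty$ terms and real summable coefficients. Its shifts form a set $T=\{\tau_j\}$ with $|\tau_i-\tau_j|\ge\Delta$ for $i\ne j$.

We write $x=\psi*\mu$ with $\mu=\sum_jc_j\delta_{\tau_j}$. Then (1) is an *atomic decomposition* if $\mu$ minimizes the total variation $\|\mu'\|$ among finite real measures with $\psi*\mu'=x$. It is the *unique* atomic decomposition if there is no other minimizer.

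As in [1], set

$$K(t)=\int\psi(s-t)\psi(s)\,ds,\qquad \kappa_2=\|\psi'\|_2^2 .$$

Thus $\sqrt{\kappa_2}$ is the root-mean-square bandwidth, and $K(t)\ge1-\kappa_2t^2/2$. The envelope of $K$ and the correlation length are

$$B(t)=\sup_{|s|\ge t}|K(s)|,\qquad L=\int_0^\infty B(t)\,dt\le\infty .$$

Our results compare the two scale-invariant quantities

$$\varepsilon=\sum_{n=1}^{k}B\Big(\frac{n\Delta}{32}\Big),\qquad \ell=\log\big(2+\Delta\sqrt{\kappa_2}\big). \tag{2}$$

We call $\varepsilon$ the cumulative coherence at separation $\Delta$. Since $B$ is nonincreasing, $\varepsilon\le32L/\Delta$.

Fourier transforms are $\hat g(\omega)=\int g(t)e^{-i\omega t}dt$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $C_r$ depends only on $r$.

## III. Main Theorems

The logarithm has a heuristic explanation. To beat (1), a competitor spreads each atom over nearby shifts, and the resulting errors must cancel between different atoms. The competitor can use a different pattern at each scale between $1/\sqrt{\kappa_2}$ and $\Delta$, and there are about $\ell$ such scales. A waveform may permit this cancellation at every scale while the side lobes from the different scales almost annihilate one another. The first theorem says that nothing worse can happen, and the second says that this does happen.

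**Theorem 1:** There is an absolute constant $c_0>0$ such that, in the setting of Section II, the condition

$$\varepsilon\le c_0/\ell \tag{3}$$

implies that (1) is the unique atomic decomposition of $x$. If also $k<\infty$, then every real measure with $\|\mu'\|\le\|\mu\|$ satisfies

$$\int\min\Big\{1,\frac{\operatorname{dist}(t,T)^2}{\Delta^2}\Big\}\,d|\mu'|+\sum_j\Big||\mu'|(I_j)-|c_j|\Big|\le C\ell\sqrt k\,\|\psi*\mu'-x\|_2, \tag{4}$$

where $I_j=[\tau_j-\Delta/16,\tau_j+\Delta/16]$.

**Theorem 2:** For every sufficiently large integer $N$ there is a real, even, band-limited Schwartz waveform of unit energy with

$$\sqrt{\kappa_2}\le C^N,\qquad L\le\frac CN,\qquad |K(t)|\le\frac{C_r}{N|t|^r}\quad(r\ge1,\ t\neq0), \tag{5}$$

that has the following property. If $c_j<0$ when $5$ divides $j$ and $c_j>0$ otherwise, then

$$\sum_{|j|\le100N}c_j\psi(t-j)$$

is not an atomic decomposition. A countable mixture of shifts represents the same signal at strictly smaller cost.

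In Theorem 2 we have $\Delta=1$, $\varepsilon\le C/N$ and $\varepsilon\ell\le C$. Hence (3) is optimal up to the value of $c_0$.

To express this in terms of separation, let $\Delta^*(\psi)$ be the infimum of those $\Delta$ for which every $\Delta$-separated mixture is a unique atomic decomposition.

**Corollary 1:** For all sufficiently large $W$,

$$c\log W\le\sup\Big\{\frac{\Delta^*(\psi)}{L}\ :\ L\sqrt{\kappa_2}\le W\Big\}\le C\log W .$$

*Proof:* Take $\Delta=aL\log(2+W)$ with $a\ge1$. Then $\varepsilon\le32/(a\log(2+W))$ and $\ell\le\log a+2\log(2+W)$, so (3) holds for a large absolute $a$. For the lower bound, apply Theorem 2 with $N=\lfloor c\log W\rfloor$. This gives $L\sqrt{\kappa_2}\le W$ and $\Delta^*(\psi)\ge1\ge NL/C$. ∎

*Remark 1 (Comparison with [1]):* In the notation of [1], $L\le\max\{2\xi_0,\bar B_0\}$ and $1-B_0(\sqrt{\kappa_2/\kappa_4})\le\kappa_2^2/(2\kappa_4)$, where $\kappa_4=\|\psi''\|_2^2$. The hypotheses there therefore force $\Delta\ge10(\kappa_4/\kappa_2^2)L$. No function of $L\sqrt{\kappa_2}$ bounds this kurtosis, and Theorem 1 allows it to be infinite. For a waveform with a sharp peak and small derivative envelopes, [1] needs no logarithm. Theorem 2 shows that some information beyond $L$ and $\kappa_2$ is indispensable for such a conclusion.

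*Remark 2 (Translation invariance):* In a general dictionary, no positive level of coherence between clusters of atoms is enough. Take orthonormal $e_1,e_2$, and put $e_1'=e_1\cos\theta+e_2\sin\theta$ and $e_2'=e_1\sin\theta+e_2\cos\theta$ for small $\theta>0$. Correlations between $\{e_1,e_1'\}$ and $\{e_2,e_2'\}$ are at most $\sin2\theta$. Yet $(e_1'+e_2')/(\cos\theta+\sin\theta)$ is a cheaper representation of $e_1+e_2$.

*Remark 3 (Faster decay):* The decay in (5) cannot be made exponential. In that case $\hat K$ is analytic, so convolution with $\psi$ is injective on measures; compare [4, Remark 2.8]. For such waveforms, including the Gaussian, the content of Theorem 1 is the stability bound (4).

### A. Null Measures and Optimality Condition

We use the standard null space criterion [9] in place of a dual certificate.

**Proposition 1:** (a) If $\|\mu'\|\le\|\mu\|$, then $\eta=\mu-\mu'$ satisfies $|\eta|(T^c)\le|\eta|(T)$.

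(b) Suppose that $T$ is finite, $\psi*\eta=0$ and $|\eta|(T^c)<|\eta|(T)$. If each $c_j$ is nonzero and has the sign of $\eta(\{\tau_j\})$, then (1) is not an atomic decomposition.

*Proof:* Part (a) follows from $\|\mu'\|\ge\|\mu\|-|\eta|(T)+|\eta|(T^c)$. In (b), small $\theta>0$ gives $\|\mu-\theta\eta\|=\|\mu\|-\theta|\eta|(T)+\theta|\eta|(T^c)<\|\mu\|$. ∎

### B. Maximum Entropy Construction of a Test Function

For the rest of this section assume (3), and rescale so that $\Delta=2$. We take $c_0$ small enough that $\varepsilon\le1/32$. By (2),

$$B(1/16)\le\varepsilon,\qquad \sum_{j:\,|t-\tau_j|\ge1}B(|t-\tau_j|/2)\le2\varepsilon\quad(t\in\mathbb R). \tag{6}$$

Also $\kappa_2\ge1$, because $1-\kappa_2/512\le K(1/16)\le\varepsilon$.

We record a shift together with a sign as an element of the compact group $\Gamma=(\mathbb R/\mathbb Z)\times\{\pm1\}$, which we write additively. An element is $y=(t_y,\sigma_y)$ with $t_y\in[-\frac12,\frac12)$. Integrals and densities refer to Lebesgue measure on each of the two circles. For real $\tau$, put $K(y+\tau)=\sigma_yK(t_y+\tau)$.

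Fix a smooth cutoff $0\le\chi\le1$ that equals $1$ on $[-\frac14,\frac14]$ and is supported in $(-\frac38,\frac38)$. Write $\chi(y)=\chi(t_y)$ and $K_\chi(y)=\chi(y)K(y)$. For a probability density $p$ on $\Gamma$, define

$$P=p*p*p,\qquad f(z)=\int K_\chi(y+z)P(y)\,dy,\qquad d(z)=\|p-\delta_z*p\|_1 .$$

Note that $|f|\le1$.

The first lemma shows that any auto-correlation peak becomes nondegenerate after a suitable smoothing. Perturbing a maximization problem for this purpose is in the spirit of the Borwein–Preiss principle [10]. The use of entropy to pay a single logarithm is suggested by entropic proofs of Chang's lemma [11] and by the localization of electrical flows [12].

**Lemma 1:** Let $\lambda=1/(192\ell)$. There is a probability density $p$ such that

$$f(0)\ge\tfrac78,\qquad f(0)-f(z)\ge\lambda\,d(z)^2\quad(z\in\Gamma). \tag{7}$$

*Proof:* Let $H(p)=\int p\log(2p)\ge0$ be the relative entropy with respect to the uniform distribution, with $H=\infty$ for measures that have no density. The functional

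$$J(p)=\int K_\chi\,d(p*p*p)-\frac{H(p)}{32\ell}$$

is weak-* upper semicontinuous on the probability measures on $\Gamma$. It therefore has a maximizer $p$.

Compare $p$ with the uniform density $p_0$ on $\{|t_y|\le1/(12\sqrt{\kappa_2}),\ \sigma_y=1\}$. We have $K_\chi\ge31/32$ on the support of $p_0*p_0*p_0$, and $H(p_0)=\log(12\sqrt{\kappa_2})\le2\ell$. Hence $p$ has a density, and $f(0)\ge J(p)\ge J(p_0)\ge29/32$.

Now put $p_\theta=(1-\theta)p+\theta\,\delta_z*p$. The first term of $J(p_\theta)$ is $f(0)+3\theta(f(z)-f(0))+O(\theta^2)$. Translation invariance of $H$ and Pinsker's inequality give

$$H(p)-H(p_\theta)=(1-\theta)\,\mathrm{KL}(p\,\|\,p_\theta)+\theta\,\mathrm{KL}(\delta_z*p\,\|\,p_\theta)\ge\tfrac12\theta(1-\theta)d(z)^2 .$$

Dividing $J(p_\theta)-J(p)\le0$ by $\theta$ and letting $\theta\downarrow0$ proves (7). ∎

Fix this $p$. Since $f(0)\le P\{|t_y|\le1/16\}+B(1/16)$, we have

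$$P\{|t_y|>1/16\}\le\tfrac18+\varepsilon\le\tfrac16 . \tag{8}$$

The next lemma turns the quadratic estimate (7) into a bound on an $L^1$ norm. It is the reason for taking three convolution factors.

**Lemma 2:** Let $\zeta$ be a positive measure of finite mass $m$ on $\Gamma$, and let $A=m\delta_0-\zeta$. Then

$$\lambda\|A*P\|_1\le12\sup_R\int f\,d(R*A),$$

where $R$ ranges over probability measures on $\Gamma$.

*Proof:* Denote the supremum by $\lambda\Theta$. For $\alpha>0$, the probability measure

$$R_\alpha=\sum_{n\ge0}\frac{\alpha^n\zeta^{*n}}{(1+\alpha m)^{n+1}}$$

is the convolution inverse of $\delta_0+\alpha A$. Thus $X_\alpha:=\delta_0-R_\alpha=\alpha R_\alpha*A$. Jensen's inequality and (7) give

$$\|X_\alpha*p\|_1^2\le\int d(z)^2\,dR_\alpha(z)\le\frac1\lambda\int f\,dX_\alpha\le\alpha\Theta .$$

Also $\|X_\alpha*p\|_1\le2$.

We now use a resolvent formula of Balakrishnan type [13]:

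$$A*P=2\int_0^\infty(X_\alpha*p)^{*3}\,\frac{d\alpha}{\alpha^2}.$$

The integral converges in $L^1$ by the two bounds above. To verify the formula, note that every Fourier coefficient $a$ of $A$ has $\operatorname{Re}a\ge0$, and for such $a$ one has $2\int_0^\infty\alpha a^3(1+\alpha a)^{-3}d\alpha=a$. Therefore

$$\|A*P\|_1\le2\int_0^\infty\min\{8,(\alpha\Theta)^{3/2}\}\frac{d\alpha}{\alpha^2}=12\,\Theta.\qquad∎$$

The last lemma controls the effect of the cutoff.

**Lemma 3:** In Lemma 2, suppose that $\zeta$ is supported in $\{|t_z|\le1/8\}$, and put

$$G=\|A*P\|_1+\int d(z)^2\,d\zeta(z).$$

Let $F=R*P$ for any probability measure $R$. Then the function

$$\Xi=A*(\chi F)-\chi\cdot(A*F)$$

vanishes for $|t_y|\le1/8$, and

$$\|\Xi\|_1+\|A*(\chi F)\|_1+\int t_z^2\,d\zeta\le CG .$$

*Proof:* By (8), $\operatorname{Re}\int e^{-2\pi it_y}P(y)\,dy\ge\frac56\cos\frac\pi8-\frac16\ge\frac12$. Taking this Fourier coefficient of $P-\delta_z*P$ and of $A*P$ gives

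$$|1-e^{-2\pi it_z}|\le2d(z),\qquad\Big|\int(1-e^{-2\pi it_z})\,d\zeta\Big|\le2\|A*P\|_1 .$$

The first inequality implies $|t_z|\le d(z)$. The second, with Taylor's formula, then implies $|\int t_z\,d\zeta|\le CG$.

Next,

$$\Xi(y)=\int\big(\chi(y)-\chi(y-z)\big)F(y-z)\,d\zeta(z),$$

which vanishes for $|t_y|\le1/8$. Insert $\chi(y)-\chi(y-z)=t_z\chi'(t_y)+O(t_z^2)$ and use $\|F-\delta_z*F\|_1\le d(z)$. This yields

$$\|\Xi\|_1\le C\Big|\int t_z\,d\zeta\Big|+C\int\big(|t_z|\,d(z)+t_z^2\big)\,d\zeta\le CG .$$

Finally, $\|\chi\cdot(A*F)\|_1\le\|A*P\|_1\le G$. ∎

### C. Proof of Theorem 1

Let $\|\mu'\|\le\|\mu\|$ and $\eta=\mu-\mu'$. Put

$$\nu_j=\max_{|t-\tau_j|\le1/2}|(K*\eta)(t)|,\qquad\nu=\sum_j\nu_j .$$

The argument has four steps.

*1) Splitting $\eta$.* Write $\eta(\{\tau_j\})=s_ja_j$ with $s_j=\pm1$ and $a_j\ge0$. Recall that $I_j=[\tau_j-\frac18,\tau_j+\frac18]$. Let $\zeta_j$ be the image of the restriction of $|\eta|$ to $I_j\setminus\{\tau_j\}$ under the map

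$$t\mapsto\Big(t-\tau_j,\ -s_j\frac{d\eta}{d|\eta|}(t)\Big)\in\Gamma .$$

Let $m_j$ be its mass, and define $A_j$ and $G_j$ from $\zeta_j$ as in Lemmas 2 and 3. Set

$$r_j=a_j-m_j,\qquad M=|\eta|\Big(\mathbb R\setminus\bigcup_jI_j\Big),\qquad S=\sum_j(|r_j|+G_j).$$

Since $G_j\le6m_j$, the sum $S$ is finite. Proposition 1(a) gives

$$\sum_jr_j\ge M. \tag{9}$$

*2) Testing near one shift.* Let $R$ be a probability measure on $\Gamma$ and $F=R*P$. The quantity

$$\int_\Gamma\chi(y)F(y)\int_{\mathbb R}K(y+t-\tau_j)\,d\eta(t)\,dy \tag{10}$$

has absolute value at most $\nu_j$. The part of (10) that comes from $t\in I_i$ equals

$$s_i\int_\Gamma K(y+\tau_i-\tau_j)\big[r_i\chi F+A_i*(\chi F)\big](y)\,dy .$$

No wrap-around occurs in this convolution, because $\frac38+\frac18=\frac12$.

For $i\ne j$, Lemma 3 bounds this part by $CB(|\tau_i-\tau_j|/2)(|r_i|+G_i)$. For $i=j$, the same lemma shows that it equals $s_j\int f\,d(r_jR+R*A_j)$, up to an error of at most $CB(1/8)G_j$. Let $e_j$ be the sum of all these error bounds. It does not depend on $R$, and (6) gives $\sum_je_j\le C\varepsilon S$.

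Let $M_j(R)$ be the absolute value of the part of (10) that comes from $t\notin\bigcup_iI_i$. We have shown that

$$\Big|\int f\,d(r_jR+R*A_j)\Big|\le e_j+M_j(R)+\nu_j . \tag{11}$$

To bound $M_j(R)$, fix $t\notin\bigcup_iI_i$ and consider $|\int\chi(y)F(y)K(y+t-\tau_j)\,dy|$. If $|t-\tau_j|\ge1$, this is at most $B(|t-\tau_j|/2)$. At most one index $j$ remains. For that index the integral is at most $1$ in general. When $F=P$ it is at most $\frac18+2\varepsilon$, by (8) and $|t-\tau_j|>\frac18$. Integrating against $|\eta|$ and using (6), we obtain

$$\sum_jM_j(\delta_0)\le\frac M4,\qquad\sum_j\sup_RM_j(R)\le2M. \tag{12}$$

*3) Summing over the shifts.* By (7),

$$E_j:=\int f\,dA_j\ge\lambda\int d(z)^2\,d\zeta_j\ge0 .$$

Taking $R=\delta_0$ in (11) and summing gives

$$\sum_j|f(0)r_j+E_j|\le C(\varepsilon S+\nu)+M/4 .$$

By (9) and $f(0)\ge\frac78$, the left side is at least $\frac78M+\sum_jE_j$. This bounds $M+\sum_jE_j$, and the triangle inequality then bounds $\sum_j|r_j|$:

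$$M+\sum_jE_j+\sum_j|r_j|\le C(\varepsilon S+\nu). \tag{13}$$

For general $R$, inequality (11), Lemma 2 and $|f|\le1$ give

$$\lambda\|A_j*P\|_1\le12\Big(|r_j|+e_j+\sup_RM_j(R)+\nu_j\Big).$$

Summing and using (12) and (13), we find $\lambda S\le C(\varepsilon S+\nu)$. By (3), $\varepsilon\le192c_0\lambda$. For small $c_0$ the term $C\varepsilon S$ is absorbed into the left side. Together with (13), this proves

$$S+M\le C\ell\,\nu. \tag{14}$$

*4) Conclusion.* If $\psi*\mu'=x$, then $K*\eta=0$ and $\nu=0$, so $S=M=0$. Lemma 3 gives $\int t_z^2\,d\zeta_j=0$. As $\zeta_j$ has no mass on $\{t_z=0\}$, it vanishes. Then $a_j=r_j=0$ for every $j$, and $\eta=0$. This proves uniqueness.

For (4), choose $t_j$ within $\frac12$ of $\tau_j$ so that $\nu_j=|\langle\psi*\eta,\psi(\cdot-t_j)\rangle|$. By (6), the Gram matrix of the atoms $\psi(\cdot-t_j)$ has norm at most $1+2\varepsilon\le2$. Hence $\nu\le\sqrt{2k}\,\|\psi*\eta\|_2$.

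The integral in (4) is at most $M+CS$, by Lemma 3. The numbers $|\mu'|(I_j)-|c_j|$ are at least $-r_j$ and have a nonpositive sum, so their absolute values sum to at most $2S$. Now (14) gives (4). ∎

## IV. A Multiscale Example

This section proves Theorem 2. We first build a measure $\eta$ with more than half of its mass on $T=\{j\in\mathbb Z:|j|\le100N\}$, whose Fourier transform vanishes on a periodic subset of each of $N$ bands. We then place the spectrum of $\psi$ on those subsets.

### A. Three Sequences with the Same Signs

Let $\phi=(1+\sqrt5)/2$. Define three sequences of period $5$ by their values at $j=0,\dots,4$:

$$y^0=(-4,1,1,1,1),\quad y^1=(-1,\phi^3,1,1,\phi^3),\quad y^2=(-1,1,\phi^3,\phi^3,1).$$

All three have the sign pattern in Theorem 2, which we denote by $s_j$, and $1\le|y^a_j|\le5$. The discrete Fourier transform of $y^a$ vanishes at $\pm2\pi a/5$. For $a=0$ this is clear. For $a=1,2$ it follows from $2\cos(2\pi/5)=1/\phi$, $2\cos(4\pi/5)=-\phi$ and $\phi^2-\phi-1=0$.

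We localize the sequences with the window

$$g(t)=\left(\frac{\sin(3t/(20N))}{3t/(20N)}\right)^{2N}.$$

It is positive at every integer, and its spectrum lies in $[-\frac3{10},\frac3{10}]\subset(-\frac\pi{10},\frac\pi{10})$. By Poisson summation,

$$Y_a(\omega)=\sum_jg(j)\,y^a_j\,e^{-ij\omega}$$

vanishes on the set $U_a$ of points at distance less than $3\pi/10$ from $\pm2\pi a/5+2\pi\mathbb Z$.

The open sets $U_0,U_1,U_2$ cover $\mathbb R$. Fix smooth, real, even, $2\pi$-periodic functions $\vartheta_a$, independent of $N$ and supported in $U_a$, with

$$\vartheta_0^2+\vartheta_1^2+\vartheta_2^2=1. \tag{15}$$

From now on the index $a$ is read modulo $3$.

### B. Construction of the Null Measure

Define $\varphi$ by $\hat\varphi(\omega)=(1-|\omega|)_+e^{-|\omega|}$. It is the convolution of the Fejér and Cauchy densities, so it is a probability density with

$$\frac c{1+t^2}\le\varphi(t)\le\frac C{1+t^2}.$$

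Fix a real even Schwartz function $\beta$ with $\hat\beta=1$ on $[-2,2]$ and $\hat\beta=0$ outside $(-3,3)$. For $D\ge3$, write $\varphi_m(t)=D^m\varphi(D^mt)$ and $\beta_m(t)=D^m\beta(D^mt)$.

**Lemma 4:** For a sufficiently large absolute constant $D$, the functions

$$u_m=\varphi_m+\beta_{m-1}-\beta_{m-1}*\varphi_m\qquad(m\ge2)$$

satisfy $\int u_m=1$ and $u_m\ge\varphi_m-\varphi_{m-1}/400$. On the band $D^n\le|\omega|\le2D^n$, we have $\hat u_m=0$ if $m\le n$ and $\hat u_m=1$ if $m>n$.

*Proof:* The integral and the values on the bands follow from $1-\hat u_m=(1-\hat\varphi_m)(1-\hat\beta_{m-1})$. By scaling, it remains to prove $|\beta-\beta*\varphi_1|\le\varphi/400$. Write

$$(\beta-\beta*\varphi_1)(t)=\int\big(\beta(t)-\beta(t-s)\big)\varphi_1(s)\,ds .$$

The range $|s|\le D^{-1/3}$ contributes at most $CD^{-1/3}/(1+t^2)$, by the mean value theorem. On the remaining range,

$$\varphi_1(s)\le\frac C{Ds^2}\le\frac{CD^{-1/3}}{1+s^2}.$$

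Since $\beta$ is a Schwartz function, this range contributes a term of the same size. The claim follows for large $D$. ∎

Fix such a $D$, and set $u_1=0$. For $1\le m\le N$ define

$$v_{j,m}=10^mg(j)\,y^m_j,\qquad v_{j,0}=0,\qquad b_{j,m}=v_{j,m}-v_{j,m-1},$$

and let

$$\eta=\sum_{j\in\mathbb Z}\sum_{m=1}^Nb_{j,m}\,\delta_j*(\delta_0-u_m).$$

This is a finite real measure. By Lemma 4, the sum over $m$ telescopes on each band:

$$\hat\eta(\omega)=10^nY_n(\omega)\qquad(D^n\le|\omega|\le2D^n,\ 1\le n\le N). \tag{16}$$

**Lemma 5:** For $N\ge3$, the atom $\eta(\{j\})$ has sign $s_j$, and $|\eta|(T)>|\eta|(T^c)$.

*Proof:* Each $b_{j,m}$ has sign $s_j$, and

$$\tfrac12\,10^mg(j)\le|b_{j,m}|\le5\cdot10^mg(j).$$

In particular, $|b_{j,m}|\le100|b_{j,m-1}|$ for $m\ge2$. The atom of $\eta$ at $j$ is $v_{j,N}=s_j\sum_m|b_{j,m}|$. The rest of $\eta$ has the density

$$w(t)=-\sum_js_jw_j(t-j),\qquad w_j=\sum_{m=2}^N|b_{j,m}|\,u_m .$$

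By Lemma 4,

$$w_j\ge\sum_{m=2}^N|b_{j,m}|\varphi_m-\frac14\sum_{m=2}^N|b_{j,m-1}|\varphi_{m-1}\ge-\frac14|b_{j,1}|\varphi_1 .$$

Consequently

$$\|w_j\|_1\le\int w_j+\tfrac12|b_{j,1}|=|v_{j,N}|-\tfrac12|b_{j,1}| .$$

Summing over $j$ gives $|\eta|(\mathbb Z)-|\eta|(\mathbb R\setminus\mathbb Z)\ge\frac12|b_{0,1}|=5$.

The atoms outside $T$ have total mass at most

$$5\cdot10^N\cdot2\int_{100N}^\infty\Big(\frac{20N}{3t}\Big)^{2N}dt\le1000\Big(\frac2{45}\Big)^N<1 .$$

Hence $|\eta|(T)-|\eta|(T^c)\ge3$. ∎

### C. Construction of the Waveform

Fix a smooth, real, even function $\rho$ supported in $1\le|\omega|\le2$. Normalize it so that the Schwartz function $q$ with $\hat q=\rho^2$ has $q(0)=1$. Define

$$\hat\psi(\omega)=Z^{-1/2}\sum_{n=1}^ND^{-n/2}\rho(\omega/D^n)\,\vartheta_n(\omega), \tag{17}$$

where $Z$ is chosen so that $\|\psi\|_2=1$. Then $\psi$ is a real, even, band-limited Schwartz function with $\sqrt{\kappa_2}\le2D^N$. Since $\vartheta_nY_n=0$, equation (16) gives $\psi*\eta=0$.

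Each band in (17) has side lobes at the integers. The next lemma shows that they cancel across the bands.

**Lemma 6:** For all sufficiently large $N$ and every $r\ge1$,

$$|K(t)|\le\frac{C_r}N\sum_{n=0}^N(1+D^n|t|)^{-r}.$$

*Proof:* Expand $\vartheta_n(\omega)^2=\sum_j\gamma_{n,j}e^{-ij\omega}$. The numbers $\bar\gamma_j=\max_n|\gamma_{n,j}|$ do not depend on $N$ and decay faster than any power of $|j|$. The bands in (17) are disjoint, so

$$ZK(t)=\sum_j\sum_{n=1}^N\gamma_{n,j}\,q\big(D^n(t-j)\big).$$

Let $j\ne0$. By (15), any three consecutive values $\gamma_{n,j},\gamma_{n+1,j},\gamma_{n+2,j}$ sum to zero. All partial sums over $n$ are therefore bounded by $\bar\gamma_j$. Summation by parts gives

$$\Big|\sum_{n=1}^N\gamma_{n,j}\,q\big(D^n(t-j)\big)\Big|\le\bar\gamma_j\int_{|t-j|}^\infty|q'(s)|\,ds .$$

Both factors on the right decay rapidly. The total contribution of $j\ne0$ is thus at most $C_r(1+|t|)^{-r}$, uniformly in $N$.

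For $j=0$ we have $0\le\gamma_{n,0}\le1$, so the contribution is at most $C_r\sum_{n=1}^N(1+D^n|t|)^{-r}$. Moreover, (15) gives $\sum_{n=1}^N\gamma_{n,0}=N/3+O(1)$. Setting $t=0$ shows that $Z=N/3+O(1)$, and the lemma follows. ∎

*Proof of Theorem 2:* The bound in Lemma 6 is nonincreasing in $|t|$. Integrating it with $r=2$ gives $L\le C/N$, and summing the geometric series gives $|K(t)|\le C_r/(N|t|^r)$. This proves (5). Lemma 5 and Proposition 1(b) show that the stated mixtures are not atomic decompositions.

It remains to make the competitor $\mu-\theta\eta$ discrete. The density $w$ is integrable and has spectrum in $[-D^N,D^N]$. Let $h=D^{-N}$. By Poisson summation, the measure

$$h\sum_{n\in\mathbb Z}w(t_0+nh)\,\delta_{t_0+nh}$$

has the same Fourier transform as $w$ on $[-2D^N,2D^N]$. Its total variation, averaged over $t_0\in[0,h)$, equals $\|w\|_1$. For some $t_0$ we may therefore substitute it for $w$ without changing the signal or increasing the cost. ∎

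## V. Conclusions

For real mixtures of translates of an $H^1$ waveform, the cumulative coherence that guarantees unique atomic decomposition is of order $1/\log(2+\Delta\sqrt{\kappa_2})$ in the worst case. An entropy-maximizing smoothing replaces the usual conditions on the auto-correlation peak, and a multiscale waveform shows that the resulting logarithm cannot be removed. We have not optimized the constants, and the results do not improve the numerical separations known for particular waveforms. The example uses on the order of $\log W$ terms. Whether a bounded number of terms can force the same loss is left open.
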